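# An exact level-set method with a strongly polynomial number of subproblems for sparse optimization with least-squares constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods minimize a convex function $p$ subject to $\|Ax-b\|\le\varrho$ by solving $\varphi(\lambda)=\varrho$, where $\varphi(\lambda)$ is the residual norm of a regularized least-squares problem. For polyhedral gauges, Li, Sun, and Yuan proved that a secant method for this equation is locally 3-step Q-quadratically convergent, with constants that depend on the data. We replace this asymptotic rate by exact termination within a number of subproblems bounded in terms of the dimensions alone. For every nonnegative polyhedral $p$ and arbitrary real data, $O(N\log s)$ Lasso problems suffice, where $s$ is the total dimension and $N$ is the number of distinct values in the input. For the $\ell_1$ norm we also prove the converse reduction, so the constrained and regularized Lasso are strongly polynomially equivalent. The main tool is a model of $\varphi^2$ whose error can be placed in the argument of $\varphi$. For every nonnegative convex $p$, it yields a Q-quadratically convergent iteration with absolute constants, without semismoothness or nondegeneracy.

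**Key words.** level-set method, finite termination, strongly polynomial reduction, linear complementarity problem

## 1. Introduction

The subject of this paper is the problem
$$
\min_{x\in\mathbb R^n}\ \{p(x)\mid \|Ax-b\|\le\varrho\}, \tag{CP($\varrho$)}
$$
in which $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\varrho>0$, and $p:\mathbb R^n\to[0,+\infty]$ is proper, closed and convex. Its regularized counterpart, with parameter $\lambda>0$, is
$$
\min_{x\in\mathbb R^n}\ \Big\{\tfrac12\|Ax-b\|^2+\lambda p(x)\Big\}. \tag{P$_{\rm LS}(\lambda)$}
$$
An instance of the latter with $p=\|\cdot\|_1$ will be called a *Lasso problem*. The constrained form is generally regarded as the harder of the two. We ask how many regularized problems are needed to solve it exactly.

Level-set methods [15, 1] turn CP($\varrho$) into a scalar equation. The version of Li, Sun, and Toh [6] takes a solution $x(\lambda)$ of P$_{\rm LS}(\lambda)$ and solves
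$$
\varphi(\lambda):=\|Ax(\lambda)-b\|=\varrho. \tag{$E_\varphi$}
$$
As in [5], we assume throughout that $x(\lambda)$ exists for every $\lambda>0$, which is automatic for polyhedral $p$, and that $(E_\varphi)$ has a root $\lambda^*>0$. A comparison of objective values shows that $x(\lambda^*)$ then solves CP($\varrho$).

For polyhedral gauges, Li, Sun, and Yuan [5, Theorems 4.2 and 5.5] proved that $\varphi$ is piecewise smooth near $\lambda^*$ with a positive Clarke Jacobian. They deduced that a safeguarded secant method converges 3-step Q-quadratically, and with Q-order $(1+\sqrt5)/2$ when $\partial\varphi(\lambda^*)$ is a singleton. Ma, Ma, and Sun [7] extended the positivity to non-polyhedral gauges. They obtain the 3-step order $1+\gamma$ when $\varphi$ is $\gamma$-order semismooth, and for the nuclear norm they get $\gamma=1$ under constraint nondegeneracy. Both papers build on Potra, Qi, and Sun [12], who also gave a quadratically convergent variant with two function values per step. All these rates are local, and their neighborhoods and constants depend on the instance.

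An exact solution can be found by following the regularization path [10], but the Lasso path can have $(3^n+1)/2$ segments [8]. For rational data one can bisect, at a cost that grows with the bit length. Related conic problems have been solved by convergent sequences of quadratic programs [2]. Bounds that do not depend on the numerical data are known for some other parametric problems. Megiddo's search [9] needs access to the steps of a solver that acts linearly on the parameter, and Radzik's analysis of Newton's method [13] uses combinatorial structure. Linear programming reduces in strongly polynomial time to the minimum norm point problem [4]. We know of no earlier reduction of this kind that removes a quadratic constraint.

Our contributions are the following.

1. We construct a function $\psi_c$ that lies between two values of $\varphi^2$ at arguments differing by a second-order term (Theorem 3.1). For every $p$ as above, solving $\psi_c(t)=\varrho^2$ gives an iteration whose relative errors satisfy $e_{k+1}\le 4e_k^2$ as soon as $e_0\le1/8$ (Theorem 3.2).
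2. For polyhedral $p$, gauge or not, the equation $\psi_c(t)=\varrho^2$ is one monotone linear complementarity problem. This leads to our main result, Theorem 5.1: **CP($\varrho$) is solved exactly by $O(N\log s)$ Lasso problems, polynomially many arithmetic operations, and one square root.** For the $\ell_1$, fused Lasso and sorted $\ell_1$ penalties, the count is $O(mn\log(m+n))$. No starting point, accuracy, bit length or condition number enters the bound.
3. Theorem 5.1 uses auxiliary problems with modified data. If only the subproblems P$_{\rm LS}(\lambda)$ of [5] are allowed, we obtain exact termination for every $\varrho$, and a polynomial count for all $\varrho$ outside an exponentially small set (Theorem 5.2). We also reduce the Lasso to its constrained form, so that the two are equivalent (Theorem 5.3).

Section 2 contains preliminaries and a counting lemma. Section 3 introduces $\psi_c$, and Section 4 treats polyhedral functions. The algorithm is stated and analyzed in Section 5, and Section 6 concludes.

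**Notation.** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. The problem ${\rm LCP}(M,g)$ asks for $z$ with $0\le z\perp Mz+g\ge0$. It is *monotone* if $z^TMz\ge0$ for all $z$. A solvable monotone LCP is a convex quadratic program, namely the minimization of $z^T(Mz+g)$ over the feasible set. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. Subproblems are solved exactly, and all constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

Let
$$
\mathcal C:={\rm cl}\,\{(b-Ax,\tau)\mid x\in\mathbb R^n,\ \tau\ge p(x)\}\subseteq\mathbb R^m\times\mathbb R_+ .
$$
For $v\in\mathbb R^m$ and $\lambda>0$, the function $\frac12\|w\|^2+\langle v,w\rangle+\lambda\tau$ is strictly convex in $w$. It is coercive on $\mathcal C$, locally uniformly in $(v,\lambda)$. Hence it has a unique minimizer on $\mathcal C$, which depends continuously on $(v,\lambda)$.

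For $v=0$ the minimizer is $(y(\lambda),\tau(\lambda)):=(b-Ax(\lambda),p(x(\lambda)))$. Thus $\varphi=\|y(\cdot)\|$ is continuous, and
$$
\langle y(\lambda),\tilde w-y(\lambda)\rangle+\lambda(\tilde\tau-\tau(\lambda))\ge0\qquad\forall\,(\tilde w,\tilde\tau)\in\mathcal C. \tag{2.1}
$$
The following fact is standard.

**Lemma 2.1.** *If $0<\lambda_1<\lambda_2$, then $\varphi(\lambda_1)\le\varphi(\lambda_2)\le(\lambda_2/\lambda_1)\varphi(\lambda_1)$.*

*Proof.* Put $y_i=y(\lambda_i)$. Test (2.1) at each $\lambda_i$ with the other minimizer, divide by $\lambda_i$, and add. This gives $\langle y_1/\lambda_1-y_2/\lambda_2,\,y_2-y_1\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|y_1\|/\lambda_1-\|y_2\|/\lambda_2)(\|y_2\|-\|y_1\|)\ge0$, which is the claim. ∎

We next bound how often a low-degree rational expression in the data can be squared.

**Definition 2.2.** Let $a\in\mathbb R^N$ with $N\ge1$, and let $D\ge1$ be an integer. The *weight* of a polynomial is the sum of the absolute values of its coefficients. A real number is *$D$-simple over $a$* if it equals $f(a)/g(a)$, where $f$ and $g$ are integer polynomials of degree at most $D$ and weight at most $2^D$, and $g(a)\ne0$. A subset of $(0,1/2]$ is a *squaring chain* if any two of its elements $\varepsilon'<\varepsilon$ satisfy $\varepsilon'\le\varepsilon^2$.

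**Lemma 2.3.** *If $c_1,\dots,c_k$, with $k\le D$, are $D$-simple over $a$, and $\gamma$ is $D$-simple over $(c_1,\dots,c_k)$, then $\gamma$ is $2D^3$-simple over $a$.*

*Proof.* Write $c_i=f_i(a)/g_i(a)$, and multiply the numerator and denominator of $\gamma$ by $\prod_i g_i(a)^D$. A monomial $\prod_i c_i^{j_i}$ becomes $\prod_i f_i^{j_i}g_i^{D-j_i}$. The weight is submultiplicative, so this polynomial has degree at most $D^3$ and weight at most $2^{D^3}$. The new numerator and denominator therefore have weight at most $2^{D+D^3}$. ∎

The next lemma plays the role that Goemans' lemma on geometrically decreasing subset sums plays in [13]. Its proof counts subset sums of products, a device taken from the circuit lower bounds of Shoup and Smolensky [14].

**Lemma 2.4.** *For every $a\in\mathbb R^N$, a squaring chain of numbers that are $D$-simple over $a$ has at most $4N\log_2(16D)$ elements.*

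*Proof.* Let $\varepsilon_1>\dots>\varepsilon_K$ be elements of the chain, with $\varepsilon_k=f_k(a)/g_k(a)$. We may assume that $\ell:=K/N\ge1$. By induction,
$$
\varepsilon_k\le\tfrac12\prod_{j<k}\varepsilon_j .
$$
For $T\subseteq[K]$ put $\varepsilon_T=\prod_{k\in T}\varepsilon_k$. If $T\ne T'$ and the largest element $k$ of their symmetric difference lies in $T$, then
$$
\varepsilon_T/\varepsilon_{T'}\le\varepsilon_k\Big/\prod_{j<k}\varepsilon_j\le\tfrac12 .
$$
So each of the $2^K$ numbers $\varepsilon_T$ exceeds the sum of all smaller ones, and their $2^{2^K}$ subset sums are distinct. Consequently the integer polynomials
$$
\sum_{T\in\mathcal F}\ \prod_{k\in T}f_k\prod_{k\notin T}g_k,
$$
where $\mathcal F$ runs over all families of subsets of $[K]$, take distinct values at $a$. In particular they are distinct polynomials.

Each of them has degree at most $KD$ and weight at most $2^{2KD}$. It is therefore described by $\binom{KD+N}{N}$ coefficients, each with at most $2^{4KD}$ possible values. Taking logarithms,
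$$
2^K\le4KD\binom{KD+N}{N}\le(8\ell D)^N\big(\mathrm e(\ell D+1)\big)^N\le(48\ell^2D^2)^N .
$$
Since $\ell^2\le5\cdot2^{\ell/2}$, we obtain $2^{\ell/2}\le240D^2\le(16D)^2$. ∎

## 3. A model of the value function $\varphi(\cdot)$

A small error in the value of $\varphi$ can move the root a long way where $\varphi$ is nearly flat. This is how the slope of $\varphi$ enters the constants in [5, 7]. We construct a model whose error is a small shift of the argument.

Fix a center $c>0$. For $t\in[0,1/8]$ put
$$
\lambda=\frac c{1+t},\qquad (y,\tau)=(y(\lambda),\tau(\lambda)),
$$
and let $(w,\tau')$ be the solution of
$$
\min_{(w,\tau')\in\mathcal C}\ \Big\{\frac{1-t}2\|w\|^2+2(1+t)\langle y,w\rangle+(3-2t)c\,\tau'\Big\}. \tag{3.1}
$$
This is a regularized problem in which a multiple of the residual $y$ has been added to $b$, as in Bregman iteration [11]. With $\Delta=w-y$ and $\delta=\tau'-\tau$, define
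$$
\psi_c(t):=\|y\|^2+2\langle y,\Delta\rangle+\frac{1-t}2\|\Delta\|^2+\frac c2\,\delta. \tag{3.2}
$$
By Section 2, $\psi_c$ is continuous. The coefficients are chosen so that both the next theorem and Proposition 4.2 hold.

**Theorem 3.1.** *For all $c>0$ and $t\in[0,1/8]$, with $\lambda=c/(1+t)$,*
$$
\varphi\big((1-3t^2)\lambda\big)^2\ \le\ \psi_c(t)\ \le\ \varphi(\lambda)^2 .
$$

*Proof.* Set
$$
\theta=\frac{1-t}{3+t},\qquad \mu=\frac{(3-2t)c}{3+t},\qquad \nu=(1-3t^2)\lambda .
$$
Using $c=(1+t)\lambda$, we find
$$
\lambda-\mu=\frac{2t^2\lambda}{3+t},\qquad \mu-\nu=\frac{(7+3t)t^2\lambda}{3+t}. \tag{3.3}
$$
We have $(1-t)w+2(1+t)y=(3+t)(y+\theta\Delta)$, so the optimality condition of (3.1) reads
$$
\langle y+\theta\Delta,\tilde w-w\rangle+\mu(\tilde\tau-\tau')\ge0\qquad\forall\,(\tilde w,\tilde\tau)\in\mathcal C. \tag{3.4}
$$
Testing (2.1) with $(w,\tau')$ and (3.4) with $(y,\tau)$ gives
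$$
-\lambda\delta\le\langle y,\Delta\rangle\le-\theta\|\Delta\|^2-\mu\delta,
\qquad\text{hence}\qquad \theta\|\Delta\|^2\le(\lambda-\mu)\delta. \tag{3.5}
$$
If $t=0$, then (3.5) forces $\Delta=0$ and $\delta=0$, and the claim holds with equality. Let $t>0$. Then $\lambda>\mu$, so $\delta\ge0$.

*Upper bound.* Since $2\theta\ge(1-t)/2$ and $2\mu\ge c/2$, (3.5) yields
$$
\psi_c(t)-\|y\|^2\le\Big(\frac{1-t}2-2\theta\Big)\|\Delta\|^2+\Big(\frac c2-2\mu\Big)\delta\le0 .
$$

*Lower bound.* From (3.5) and $c\ge\lambda$,
$$
\psi_c(t)\ge\|y\|^2-\tfrac32\lambda\delta. \tag{3.6}
$$
Put $\Delta_1=y(\nu)-y$ and $\delta_1=\tau(\nu)-\tau$. Test (2.1) at the parameter $\nu$ with $(w,\tau')$, test (3.4) with $(y(\nu),\tau(\nu))$, and add. This gives the first inequality in
$$
(\mu-\nu)(\delta-\delta_1)\le\langle\Delta_1-\theta\Delta,\ \Delta-\Delta_1\rangle
\le\frac{(1-\theta)^2}4\|\Delta\|^2\le\frac{(1-\theta)^2}{4\theta}(\lambda-\mu)\delta .
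$$
The second is $\langle v_1,v_2\rangle\le\frac14\|v_1+v_2\|^2$, and the third is (3.5).

As $7/25\le\theta\le1/3$, we have $(1-\theta)^2/(4\theta)\le1/2$. By (3.3), $(\lambda-\mu)/(\mu-\nu)\le2/7$. Therefore $\delta-\delta_1\le\delta/7$, that is, $\delta_1\ge\frac67\delta$.

The optimality of $(y(\nu),\tau(\nu))$ gives $\varphi(\nu)^2\le\|y\|^2-2\nu\delta_1$. Since $\nu\ge\frac78\lambda$, it follows that
$$
\varphi(\nu)^2\le\|y\|^2-\tfrac32\lambda\delta .
$$
Together with (3.6), this proves the lower bound. ∎

**Theorem 3.2.** *Let $\varphi(\lambda_0)>\varrho$, let $\lambda^*$ be the largest root of $(E_\varphi)$, and write $e_k=\lambda_k/\lambda^*-1$. Assume $e_0\le1/8$. As long as $\lambda_k$ is not a root, the equation $\psi_{\lambda_k}(t)=\varrho^2$ has a solution $t_k\in[0,1/8]$. For any such solution, $\lambda_{k+1}:=\lambda_k/(1+t_k)$ either is a root of $(E_\varphi)$ or satisfies*
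$$
0<e_{k+1}\le4e_k^2 .
$$

*Proof.* Suppose inductively that $0<e_k\le1/8$. By Theorem 3.1,
$$
\psi_{\lambda_k}(0)=\varphi(\lambda_k)^2>\varrho^2=\varphi(\lambda^*)^2\ge\psi_{\lambda_k}(e_k),
$$
so $t_k$ exists. The same theorem gives $\varphi((1-3t_k^2)\lambda_{k+1})\le\varrho\le\varphi(\lambda_{k+1})$. If $\lambda_{k+1}$ is not a root, monotonicity yields $(1-3t_k^2)\lambda_{k+1}\le\lambda^*<\lambda_{k+1}$. The right inequality means $t_k<e_k$. The left one gives $e_{k+1}\le3t_k^2/(1-3t_k^2)\le4e_k^2\le1/8$. ∎

**Remark 3.3.** Theorem 3.2 covers cases in which the positivity results of [5, 7] fail. Take $A=1$, $b=3$, $\varrho=2$ and $p(x)=\max\{|x|,2|x|-1\}$. The roots of $(E_\varphi)$ form the interval $[1,2]$, and $0\in\partial\varphi(\lambda)$ at each of them.

The theorem counts solutions of the model equation, not evaluations of $\varphi$. For non-polyhedral $p$ we make no claim about the cost of that equation.

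## 4. Complementarity formulations for polyhedral functions $p(\cdot)$

From now on, $p$ is polyhedral and is given in the form
$$
p(x)=\min\{d^T\xi\mid B^T\xi=x,\ E\xi\ge h,\ \xi\ge0\}, \tag{4.1}
$$
with $B\in\mathbb R^{q\times n}$, $E\in\mathbb R^{r\times q}$, $h\in\mathbb R^r$ and $d\in\mathbb R^q_+$. Every nonnegative polyhedral convex function has this form, as one sees by splitting $x$ into its positive and negative parts and adding an epigraph variable. A polyhedral gauge with $\partial p(0)=\{u\mid Bu\le d\}$, as in [5], is the case $r=0$ by linear programming duality.

Put $\widehat A=AB^T$ and $s=m+n+q+r$. Let $a\in\mathbb R^N$ list the distinct numbers that occur in $A,b,\varrho,B,d,E,h$, so that $N=O(s^2)$. In this setting
$$
\mathcal C=\{(b-\widehat A\xi,\tau)\mid \xi\ge0,\ E\xi\ge h,\ \tau\ge d^T\xi\}.
$$
With $x=B^T\xi$ and a multiplier $\pi$ for $E\xi\ge h$, the KKT system of P$_{\rm LS}(\lambda)$ is ${\rm LCP}(M_0,g_0+\lambda g_1)$ in $z=(\xi,\pi)$, where
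$$
M_0=\begin{pmatrix}\widehat A^T\widehat A&-E^T\\E&0\end{pmatrix},\qquad
g_0=\begin{pmatrix}-\widehat A^Tb\\-h\end{pmatrix},\qquad
g_1=\begin{pmatrix}d\\0\end{pmatrix}. \tag{4.2}
$$
This LCP is solvable for every $\lambda>0$, and $z^TM_0z=\|\widehat A\xi\|^2$.

**Lemma 4.1.** *From any solution of ${\rm LCP}(M_0,g_0+\lambda g_1)$ one can compute, in $s^{O(1)}$ operations, a closed interval $\mathcal I\ni\lambda$ and an affine map $z(\cdot)$ such that $z(\mu)$ solves ${\rm LCP}(M_0,g_0+\mu g_1)$ for all $\mu\in\mathcal I$. The finite endpoints of $\mathcal I$ are $4s^2$-simple over $a$. They belong to a set $\mathcal B$ of at most $4^s$ numbers that depends on neither $\lambda$ nor $\varrho$.*

*Proof.* Let $W=[-M_0\ \ I]$. The given solution and its slack vector form a nonnegative solution of $W\zeta=g_0+\lambda g_1$ with complementary support. Carathéodory's reduction shrinks this support to a set $J$ for which $W_{:J}$ has independent columns. Define
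$$
\mathcal I=\{\mu\mid g_0+\mu g_1\in{\rm cone}(W_{:J})\}.
$$
If $g_1\notin{\rm Range}(W_{:J})$, then $\mathcal I=\{\lambda\}$. Otherwise the coefficients of $g_0+\mu g_1$ are affine in $\mu$, and a ratio test gives $\mathcal I$. Because $J$ is complementary, these coefficients solve the LCP on $\mathcal I$.

Let $\mu$ be a finite endpoint, and let $J'\subseteq J$ index the positive coefficients at $\mu$. Then $g_1\notin{\rm Range}(W_{:J'})$, since otherwise $\mu$ would be an interior point. Thus $\mu$ is the last component of the unique solution of $[W_{:J'}\ \ {-g_1}]\,\zeta=g_0$. It is determined by $J'$, for which there are at most $4^s$ choices.

By Cramer's rule, $\mu$ is a quotient of two determinants of order at most $s$. Their entries are integer polynomials in $a$ of degree at most $4$ and weight at most $s^3$. The determinants therefore have degree at most $4s$ and weight at most $s!\,s^{3s}\le2^{4s^2}$. ∎

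We now turn to the model equation. In the variables $(\xi,\pi,\xi',\pi',t,\omega)$, define the affine expressions
$$
u=(1+t)b-\widehat A\xi,\qquad u'=(1-t)b-\widehat A\xi',\qquad v=u'+2u,
$$
$$
\Gamma=b^T(u-v)+h^T(\pi-\pi')+2c\,d^T\xi' .
$$
Consider the following LCP, of order $2(q+r+1)$:
$$
0\le\xi\perp c\,d-\widehat A^Tu-E^T\pi\ge0,\qquad 0\le\pi\perp E\xi-(1+t)h\ge0, \tag{4.3a}
$$
$$
0\le\xi'\perp(3-2t)c\,d-\widehat A^Tv-E^T\pi'\ge0,\qquad 0\le\pi'\perp E\xi'-(1-t)h\ge0, \tag{4.3b}
$$
$$
0\le t\perp2\varrho^2+\Gamma+\omega\ge0,\qquad 0\le\omega\perp\tfrac18-t\ge0. \tag{4.3c}
$$

**Proposition 4.2.** *The quadratic form of the matrix of (4.3) is $\|\widehat A(\xi+\xi')\|^2$, so (4.3) is monotone. If $\varphi(8c/9)<\varrho<\varphi(c)$, then (4.3) is solvable, and every solution satisfies $0<t<1/8$ and $\psi_c(t)=\varrho^2$.*

*Proof.* Let $u_0=tb-\widehat A\xi$ and $u_0'=-tb-\widehat A\xi'$ be the linear parts of $u$ and $u'$. Multiply each variable by the linear part of its complementary expression, and add. The terms containing $E$, $h$, $d$ or $\omega$ cancel in pairs. What remains is
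$$
\langle u_0,\,tb-\widehat A\xi\rangle+\langle u_0'+2u_0,\,-tb-\widehat A\xi'\rangle=\|u_0+u_0'\|^2=\|\widehat A(\xi+\xi')\|^2 .
$$

Next fix $t\in[0,1/8]$, and use the notation of Section 3. Condition (4.3a) says that $(\xi,\pi)/(1+t)$ solves the KKT system of P$_{\rm LS}(c/(1+t))$. Hence it is solvable, and it implies
$$
u=(1+t)y,\qquad d^T\xi=(1+t)\tau .
$$
Given this, (4.3b) is the KKT system of (3.1), written in the variable $\xi'/(1-t)$ with multiplier $\pi'$. Hence it is solvable too, and it implies
$$
u'=(1-t)w,\qquad d^T\xi'=(1-t)\tau' .
$$

The orthogonality relations in (4.3a) give $c\,d^T\xi=\langle u,(1+t)b-u\rangle+(1+t)h^T\pi$. Dividing by $1+t$, and treating (4.3b) in the same way, we obtain
$$
b^Tu+h^T\pi=(1+t)\|y\|^2+c\tau,\qquad b^Tv+h^T\pi'=\langle v,w\rangle+(3-2t)c\tau' .
$$
Since $v=(3+t)y+(1-t)\Delta$ and $w=y+\Delta$,
$$
\Gamma=(1+t)\|y\|^2-\langle v,w\rangle-c\delta
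=-2\|y\|^2-4\langle y,\Delta\rangle-(1-t)\|\Delta\|^2-c\delta=-2\psi_c(t).
$$
Thus the first condition in (4.3c) becomes $0\le t\perp2(\varrho^2-\psi_c(t))+\omega\ge0$.

By Theorem 3.1, $\psi_c(0)>\varrho^2>\psi_c(1/8)$. So $\psi_c(t)=\varrho^2$ has a root, and this root yields a solution of (4.3) with $\omega=0$.

Conversely, consider any solution. It has $t\in[0,1/8]$. If $t=0$, then $\omega=0$ and $\psi_c(0)\le\varrho^2$, which is false. So $t>0$ and $\psi_c(t)=\varrho^2+\omega/2$. This excludes $t=1/8$, and therefore $\omega=0$. ∎

The last two lemmas of this section solve such LCPs by Lasso problems. In both, $M\in\mathbb R^{k\times k}$ with $k\ge1$, and a matrix $S\in\mathbb R^{m\times k}$ with $z^TMz=\|Sz\|^2$ is given. This is the case for (4.2) and (4.3). We use the classical fact that an LCP whose matrix is positive definite, not necessarily symmetric, has a unique solution [3].

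**Lemma 4.3.** *For $\eta>0$, the solution $\bar z$ of ${\rm LCP}(M+2\eta^2I,g)$ is obtained from one Lasso problem with $2k$ variables and $m+2k$ rows, whose data are computed in $(m+k)^{O(1)}$ operations.*

*Proof.* Let $\bar z'=(M+2\eta^2I)\bar z+g$ and $\bar\zeta=(\bar z,\bar z')$. Complementarity gives $2\eta^2\|\bar z\|^2\le-g^T\bar z$. Hence $\|\bar\zeta\|_\infty\le\Lambda$, where
$$
\Lambda:=1+2\|g\|_1+\Big(1+\sum_{i,j}|M_{ij}|\Big)\frac{\|g\|_1}{2\eta^2}.
$$
For $\zeta=(z,z')\in\mathbb R^{2k}$ define
$$
\begin{aligned}
F(\zeta)&=z^Tz'+\frac1{4\eta^2}\|z'-(M+2\eta^2I)z-g\|^2\\
&=\|Sz\|^2+\eta^2\|z\|^2+g^Tz+\frac1{4\eta^2}\|z'-Mz-g\|^2 .
\end{aligned}
$$
The quadratic part of $F$ is $\|\tilde A\zeta\|^2$, where $\tilde A\zeta=(Sz,\ \eta z,\ (z'-Mz)/(2\eta))$. The map $\tilde A$ is injective. So one linear system gives $\tilde b$ with $F(\zeta)-\Lambda\mathbf 1^T\zeta=\|\tilde A\zeta-\tilde b\|^2+{\rm const}$. Minimizing
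$$
F(\zeta)+\Lambda(\|\zeta\|_1-\mathbf 1^T\zeta)
$$
is therefore a Lasso problem, and it has a unique solution.

The first formula for $F$ shows that $\nabla F(\bar\zeta)=(\bar z',\bar z)$. The $i$th component of this vector is $0$ if $\bar\zeta_i>0$, and lies in $[0,\Lambda]$ if $\bar\zeta_i=0$. In these two cases the subdifferential of $\Lambda(|\zeta_i|-\zeta_i)$ is $\{0\}$ and $[-2\Lambda,0]$, respectively. Hence $\bar\zeta$ is the solution. ∎

Passing to the limit in a Tikhonov regularization is classical [3]. The next lemma either computes the limit exactly or returns a much smaller simple parameter.

**Lemma 4.4.** *Let ${\rm LCP}(M,g)$ be solvable, and let $0<\eta\le1/2$. One Lasso problem as in Lemma 4.3 and $(m+k)^{O(1)}$ operations produce either a solution of ${\rm LCP}(M,g)$ or a number $\eta^+\in(0,\eta^2]$. In both cases the numbers returned are $(k+1)^{O(1)}$-simple over the entries of $M$ and $g$.*

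*Proof.* Put $\sigma_0=2\eta^2<1$, and let $J$ be the support of the vector $\bar z$ of Lemma 4.3. For $\sigma>0$ the matrix $M_{JJ}+\sigma I$ is positive definite, so $\chi(\sigma):=\det(M_{JJ}+\sigma I)>0$. Define
$$
z_J(\sigma)=-(M_{JJ}+\sigma I)^{-1}g_J,\qquad z_i(\sigma)=0\quad(i\notin J).
$$
Put $f_i=\chi\,z_i$ for $i\in J$, and $f_i=\chi\,(Mz+g)_i$ for $i\notin J$.

By Cramer's rule, $\chi$ and the $f_i$ are polynomials in $\sigma$ of degree at most $k$, and they can be computed by interpolation. Their coefficients are integer polynomials in the entries of $M$ and $g$, of degree at most $k$ and weight $2^{O(k^2)}$. The vector $z(\sigma)$ solves ${\rm LCP}(M+\sigma I,g)$ if and only if all $f_i(\sigma)\ge0$. This holds at $\sigma_0$, because $z(\sigma_0)=\bar z$.

Suppose first that the lowest nonzero coefficient of every nonzero $f_i$ is positive. Then $z(\sigma)$ solves ${\rm LCP}(M+\sigma I,g)$ for all small $\sigma>0$. Let $z^*$ solve ${\rm LCP}(M,g)$. Complementarity gives
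$$
(z(\sigma)-z^*)^T\big(M(z(\sigma)-z^*)+\sigma z(\sigma)\big)\le0,
$$
and monotonicity then gives $\|z(\sigma)\|\le\|z^*\|$. The bounded rational function $z(\sigma)$ has a limit as $\sigma\downarrow0$, and this limit solves ${\rm LCP}(M,g)$. Each of its nonzero components is a coefficient of some $f_i$ divided by a coefficient of $\chi$. We return the limit.

Otherwise, some $f_i(\sigma)=\sum_{l\ge j}c_l\sigma^l$ has $c_j<0$. From $f_i(\sigma_0)\ge0$ and $\sigma_0<1$ we get $|c_j|\le\sigma_0\sum_{l>j}|c_l|$. We return
$$
\eta^+=\frac{|c_j|}{2\sum_{l>j}|c_l|}\in(0,\eta^2].
$$
This is a quotient of signed sums of the coefficients, so it is simple as claimed. ∎

## 5. An exact level-set method for CP($\varrho$)

### 5.1. The algorithm and its complexity

The algorithm keeps a bracket $(\underline\lambda,\overline\lambda)$, initially $(0,+\infty)$, and changes it only through the following routine.

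> **Probe$(\lambda)$.** Solve ${\rm LCP}(M_0,g_0+\lambda g_1)$. Compute the interval $\mathcal I$ of Lemma 4.1, with endpoints $\alpha\le\beta$. If $\mathcal I$ contains a root $\lambda^*>0$ of $(E_\varphi)$, output $\lambda^*$ and $B^T\xi(\lambda^*)$, and stop the algorithm. Otherwise set $\overline\lambda\leftarrow\min\{\overline\lambda,\alpha\}$ if $\varphi(\lambda)>\varrho$, and $\underline\lambda\leftarrow\max\{\underline\lambda,\beta\}$ if $\varphi(\lambda)<\varrho$.

On $\mathcal I\cap(0,\infty)$, the function $\varphi(\mu)^2=\|b-\widehat A\xi(\mu)\|^2$ is a known polynomial of degree at most two. A root of $(E_\varphi)$ exists, and $\varphi$ is continuous and nondecreasing. Hence $\mathcal I$ contains no root exactly when one of the following holds:

- $\alpha>0$ and $\varphi(\alpha)>\varrho$;
- $\beta<\infty$ and $\varphi(\beta)<\varrho$.

The test thus needs only arithmetic operations, and computing the final root needs at most one square root. Moreover, each end of the bracket, once updated, is a positive element of $\mathcal B$ and satisfies its inequality in
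$$
\varphi(\underline\lambda)<\varrho<\varphi(\overline\lambda). \tag{5.1}
$$

> **Algorithm 5.1.** An exact level-set method for CP($\varrho$)
>
> **Step 1.** Probe$(1)$. While $\underline\lambda=0$, Probe$(\min\{\overline\lambda,1/2\}^2)$. While $\overline\lambda=+\infty$, Probe$(\max\{\underline\lambda,2\}^2)$.
>
> **Step 2.** Set $\mathcal R=\{2\}$. While $R:=\overline\lambda/\underline\lambda>4$, do the following. Take the largest $\kappa\in\mathcal R$ with $\kappa^2\le R$, and Probe$(\kappa\underline\lambda)$. Let $\gamma$ be the new value of $\underline\lambda$ divided by the old one. If $\gamma>1$ and $\gamma^8\le R$, insert $\gamma^2$ into $\mathcal R$.
>
> **Step 3.** While $\overline\lambda/\underline\lambda>9/8$, Probe$((\underline\lambda+\overline\lambda)/2)$.
>
> **Step 4.** Repeat the following. Solve (4.3) with $c=\overline\lambda$, and put $\lambda=c/(1+t)$. Probe$(\lambda)$, and then Probe$((1-3t^2)\lambda)$.

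Step 2 imitates geometric bisection without taking square roots.

**Theorem 5.1.** *Let $p$ be given by (4.1), let the data be arbitrary real numbers, and assume that $(E_\varphi)$ has a root.*

(i) *Algorithm 5.1 stops with an exact root of $(E_\varphi)$ and an exact solution of CP($\varrho$) after solving $O(N\log s)$ monotone LCPs of order at most $2(q+r+1)$.*

(ii) *All these LCPs can be solved with a total of $O(N\log s)$ Lasso problems, each with at most $4(q+r+1)$ variables and $m+4(q+r+1)$ rows.*

*In both cases the remaining work consists of $s^{O(1)}$ operations and at most one square root.*

*Proof.* (i) Every squaring chain below consists of numbers formed by a fixed rational expression from at most two elements of $\mathcal B$. By Lemmas 4.1 and 2.3, these numbers are $s^{O(1)}$-simple over $a$, with an exponent that does not depend on the iteration. By Lemma 2.4, each chain has at most $K=O(N\log s)$ elements.

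*Step 1.* After Probe$(1)$, at most one of the two loops is executed. In the first loop, every probe except the last replaces $\overline\lambda$ by a positive number that is at most $\min\{\overline\lambda,1/2\}^2$. The new values form a squaring chain. In the second loop, the same is true of the reciprocals of the new values of $\underline\lambda$. So Step 1 uses at most $K+2$ probes.

*Step 2.* We first show that the reciprocals of the elements of $\mathcal R$ always form a squaring chain. Suppose that $\gamma^2$ is inserted. The probe has raised the lower end, so $\gamma\ge\kappa$. An old element $\kappa'$ with $\kappa'^2\le R$ satisfies $\kappa'^2\le\kappa^2\le\gamma^2$. Any other old element satisfies $\kappa'>R^{1/2}\ge(\gamma^2)^2$. Thus $\gamma^2$ is new and the chain property persists. There are therefore at most $K$ insertions.

Now consider a pass that neither inserts nor stops. If it lowers the upper end, the new ratio is at most $\kappa\le R^{1/2}$. If it raises the lower end, then $\gamma^8>R$, and the new ratio is $R/\gamma<R^{7/8}$.

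Let $R_1,R_2,\dots$ be the ratios at the start of the passes without insertion. The ratio never increases, and $(7/8)^6<1/2$, so $4<R_{j+6}\le R_j^{1/2}$. Hence $1/R_1,1/R_7,1/R_{13},\dots$ form a squaring chain, and there are at most $6K$ such passes. Step 2 uses at most $7K$ probes.

*Step 3.* Put $\varepsilon=\overline\lambda/\underline\lambda-1$. On entry $\varepsilon\le3$, and each probe at least halves $\varepsilon$. Five probes give $\varepsilon\le1/8$.

*Step 4.* Here $8\overline\lambda/9\le\underline\lambda$. By (5.1), Proposition 4.2 applies, so $\psi_c(t)=\varrho^2$. Theorem 3.1 gives
$$
\varphi((1-3t^2)\lambda)\le\varrho\le\varphi(\lambda).
$$
In particular $\lambda>\underline\lambda$, that is, $t<\varepsilon$. If neither probe stops the algorithm, both inequalities are strict, and the new bracket lies in $[(1-3t^2)\lambda,\lambda]$. By (5.1) its ends are distinct. So the new value $\varepsilon^+$ satisfies
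$$
0<4\varepsilon^+\le\frac{12t^2}{1-3t^2}\le(4\varepsilon)^2 .
$$
Since $4\varepsilon\le1/2$, the values of $4\varepsilon$ at the start of the passes form a squaring chain. The algorithm therefore stops within $K$ passes, each with at most three LCPs.

In total at most $11K+7$ LCPs are solved. The output is correct by the definition of Probe.

(ii) Keep one parameter $\eta$ for the entire run, with initial value $1/2$. To solve an LCP, apply Lemma 4.4. If it returns $\eta^+$, set $\eta\leftarrow\eta^+$ and try again. The values taken by $\eta$ form a squaring chain. We check that they are $s^{O(1)}$-simple over $a$.

The data of (4.3), and those of the LCPs in Steps 1–3, are formed from $a$ and at most three elements of $\mathcal B$. So they are $s^{O(1)}$-simple. By Lemmas 4.4 and 2.3, the same holds for the computed component $t$ in Step 4, and then for the data of the two LCPs that follow it. One more use of these two lemmas covers every $\eta^+$.

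Lemma 2.3 is nested only a bounded number of times in this argument. The reason is that the elements of $\mathcal B$ are simple over $a$ directly, and that the expressions in Lemma 4.4 do not involve the previous $\eta$.

By Lemma 2.4, $\eta$ is updated $O(N\log s)$ times during the whole run. Each Lasso problem either updates $\eta$ or completes one of the LCPs in (i), which proves (ii).

Each subproblem is accompanied by $s^{O(1)}$ operations, and $N=O(s^2)$. This gives the bound on the remaining work. ∎

For the $\ell_1$ norm one can take $q=2n$ and $r=0$, and for the fused Lasso $q+r=O(n)$. The sorted $\ell_1$ norm with weights $\gamma_1\ge\dots\ge\gamma_n\ge\gamma_{n+1}=0$ equals
$$
\sum_{j=1}^n(\gamma_j-\gamma_{j+1})\min_{\theta\ge0}\Big\{j\theta+\sum_{i=1}^n\max\{|x_i|-\theta,0\}\Big\},
$$
which has the form (4.1) with $q+r=O(n^2)$ and $O(n)$ distinct coefficients. In all three cases Theorem 5.1 gives $O(mn\log(m+n))$ subproblems. For the $\ell_1$ norm and a matrix with entries in $\{0,\pm1\}$, it gives $O(m\log(m+n))$, whatever $b$ and $\varrho$ are.

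For rational input, the subproblems in (ii) have polynomial encoding length, because they are built from simple numbers by linear algebra.

### 5.2. A variant that uses only the original subproblems

A probe solves the KKT system of P$_{\rm LS}(\lambda)$ for the original $A$, $b$ and $p$. Only Step 4 needs anything else, and it can be dropped for most values of $\varrho$.

**Theorem 5.2.** *Replace Steps 3 and 4 of Algorithm 5.1 by repeated probes at the midpoint of the bracket. Whenever $(E_\varphi)$ has a root, this variant stops with an exact solution. Moreover, for all $A$, $b$, $p$ and every integer $j\ge0$, there is a set $\mathcal E_j\subset(0,\infty)$ with*
$$
\int_{\mathcal E_j}\frac{d\varrho}{\varrho}\le2^{-j}
$$
*such that, for $\varrho\notin\mathcal E_j$, the variant uses at most $O(N\log s)+2s+j$ probes.*

*Proof.* Steps 1 and 2 use $O(N\log s)$ probes. If the variant has not stopped after $i$ further probes, then
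$$
1<\overline\lambda/\underline\lambda\le1+3\cdot2^{-i}.
$$
Both ends lie in the finite set $\mathcal B$, so this cannot hold for all $i$. By (5.1) and Lemma 2.1, it implies
$$
\varphi(\underline\lambda)<\varrho<(1+3\cdot2^{-i})\,\varphi(\underline\lambda).
$$
Take $i=2s+j+2$, and let $\mathcal E_j$ be the union of these open intervals over all positive $\underline\lambda\in\mathcal B$. Its logarithmic measure is at most $4^s\cdot3\cdot2^{-i}\le2^{-j}$. ∎

### 5.3. Equivalence of the constrained and regularized Lasso

In the next statement, $a$ lists the distinct numbers in $A$, $b$ and $\lambda_0$, together with $0$ and $\pm1$.

**Theorem 5.3.** *Let $p=\|\cdot\|_1$ and $\lambda_0>0$. Then P$_{\rm LS}(\lambda_0)$ can be solved exactly with $s^{O(1)}$ operations and $O(N\log s)$ instances of the constrained $\ell_1$ problem in $n+1$ variables. Consequently, in the real-number model with square roots, the constrained Lasso has a strongly polynomial algorithm if and only if the regularized Lasso has one.*

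*Proof.* We may assume $b\ne0$. Start with $\varepsilon=1/2$. Put $\eta=\varepsilon\lambda_0/\|b\|_1$, and solve the constrained $\ell_1$ problem with data
$$
\begin{pmatrix}A&0\\0&\eta\end{pmatrix},\qquad
\begin{pmatrix}b\\2\lambda_0/\eta\end{pmatrix},\qquad \varrho=\lambda_0/\eta .
$$
The associated regularized problem splits into P$_{\rm LS}(\lambda)$ and a scalar problem. For $\lambda\le2\lambda_0$ the residual of the scalar problem is $\lambda/\eta$. In this range the level-set equation is therefore
$$
\lambda^2+\eta^2\varphi(\lambda)^2=\lambda_0^2 .
$$
Since $\varphi\le\|b\|_1$, it has a root $\lambda\in[(1-\varepsilon^2)\lambda_0,\lambda_0]$.

Any solution of the constrained problem has the same $\ell_1$ norm as a regularized solution at this $\lambda$, and its residual is no larger. Hence it solves the regularized problem as well. Its last component determines $\lambda$, and its other components solve P$_{\rm LS}(\lambda)$.

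Apply Lemma 4.1 to the positive and negative parts of this solution of P$_{\rm LS}(\lambda)$. Let $\beta\ge\lambda$ be the right endpoint of $\mathcal I$. If $\beta\ge\lambda_0$, then $z(\lambda_0)$ gives a solution of P$_{\rm LS}(\lambda_0)$. Otherwise replace $\varepsilon$ by $1-\beta/\lambda_0\in(0,\varepsilon^2]$, and repeat.

The values of $\varepsilon$ form a squaring chain of $s^{O(1)}$-simple numbers. By Lemma 2.4 there are $O(N\log s)$ rounds. The reduction in the other direction is Theorem 5.1(ii). ∎

## 6. Conclusion

For polyhedral regularizers, the local convergence theory of [5] can be strengthened to a global and exact statement: CP($\varrho$) reduces to $O(N\log s)$ Lasso problems, uniformly over all real data. The proof combines a quadratically convergent step, whose constants do not depend on the instance, with a bound on how often a simple number can be squared.

These are complexity results for exactly solved subproblems, and we have not tested the method numerically. Two questions remain. Can the exceptional set in Theorem 5.2 be removed, with polynomial work and without auxiliary problems? Can the model equation $\psi_c(t)=\varrho^2$ be solved cheaply for non-polyhedral functions such as the nuclear norm?
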